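\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}{Proposition}

\def\reals{\mathbb{R}}
\def\a{\alpha}
\def\g{\gamma}
\def\d{\delta}
\def\e{\varepsilon}
\def\l{\lambda}
\def\ph{\varphi}
\def\Cc{{\mathcal C}}
\def\hf{\hfill{$\Box$}\medskip}

\title{Subpolynomial Complexity of Typical Deterministic Discounted Control Problems
with Finitely Many Controls: Unconstrained Lipschitz and Constrained Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic infinite horizon discounted optimal control problem in discrete time can be written as a linear program over occupational measures. We use the geometry of this program to estimate the work needed to find a globally $\e$-optimal control. We consider viable systems with a compact state set and finitely many controls that are either Lipschitz and unconstrained, or polynomial with semialgebraic constraints. Suppose that no state lies on two loops starting with different controls, as is the case for almost every such system. Then, for almost every Lipschitz, smooth or analytic cost, a simple branch and bound algorithm needs only $\e^{-o(1)}$ evaluations and arithmetic operations, uniformly in the initial state. The dimension, the discount factor and the Lipschitz constant are fixed but arbitrary. For unconstrained Lipschitz systems that are contracting, piecewise expanding, or piecewise affine with a typical gain, the work is polynomial in $\ln(1/\e)$ for almost every cost of a given finite smoothness. Examples show that exceptional costs and exceptional systems both exist.
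\end{abstract}

\section{Introduction and Preliminaries}

Gaitsgory, Parkinson and Shvartsman \cite{GPS1} showed that a deterministic discounted optimal control problem in discrete time is equivalent to an infinite dimensional linear programming (IDLP) problem. In \cite{GPS2} they used approximations of this problem to construct near optimal controls from a given initial state. They suggested that a method working mainly near the optimal trajectory may need less computation than dynamic programming on a grid, and left this open. A grid in $\reals^m$ whose mesh is a fixed power of the accuracy $\e$ has about $\e^{-cm}$ points. In this paper we show that, for typical problems in two broad classes with finitely many controls, the work can be made smaller than every positive power of $1/\e$.

No such estimate holds in the worst case (see Section \ref{S-ex}). Belomestny \cite{Bel} studies the minimax number of simulator calls at one state for Lipschitz problems with two actions, with a lower bound that is valid already for deterministic dynamics. Better bounds are known in terms of parameters that measure how many near optimal alternatives a problem has; see \cite{BCG} for static optimization, \cite{SBY} for reinforcement learning and \cite{AGL} for minimum time problems. The closest work is that of Hren and Munos \cite{HM} on optimistic planning (see also \cite{BGHV}, \cite{Munos}). They bound the work by $O(\e^{-\ln\kappa/\ln(1/\a)})$, where $\a$ is the discount factor and $\kappa>1$ bounds the branching factor of the tree of near optimal control sequences. In these results the parameter is a hypothesis. Our algorithm is a breadth first version of theirs, and no novelty is claimed for it. What we prove is that the branching factor is typically equal to $1$.

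Two known ideas are behind the proof. The first is generic uniqueness of minimizing measures (Ma\~n\'e \cite{Mane}) and its extension by Bernard and Contreras \cite{BC}, who bound the dimension of the set of minimizing measures over a finite dimensional family of Lagrangians. The second is isolation of the optimum by random costs \cite{MVV}, \cite{BV}, \cite{RT}; for search in trees with independent edge costs, see \cite{KP}. In our setting, the costs of all edges of the tree are values of one function, which may be analytic, so they are strongly dependent. Also, our parameter is the initial state, which moves the feasible set, possibly discontinuously.

Consider the control system
\begin{equation}\label{sys}
y(t+1)=f(y(t),u(t)),\quad y(0)=y_0,\quad y(t)\in Y,\quad u(t)\in U(y(t)),\quad t=0,1,\dots
\end{equation}
Here $Y\subset\reals^m$ is compact, $U(\cdot)$ is an upper semicontinuous map whose values are compact subsets of a compact metric space $U_0$, and $f$ is continuous. A control and the corresponding process are called admissible if they satisfy \eqref{sys}. Put
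$$
A(y):=\{u\in U(y)\,|\,f(y,u)\in Y\},\qquad G:=\{(y,u)\,|\,y\in Y,\ u\in A(y)\}.
$$
The set $G$ is compact. For $\a\in(0,1)$ and a continuous cost $g$, the problem is to minimize
\begin{equation}\label{cost}
J(y_0,u(\cdot)):=(1-\a)\sum_{t=0}^\infty\a^tg(y(t),u(t))
\end{equation}
over admissible controls. Its optimal value is denoted by $g^*(y_0)$. An admissible control is {\em $\e$-optimal} if its cost is at most $g^*(y_0)+\e$.

We use the maximum norm $|\cdot|$ in $\reals^m$ and the sum metric on $Z:=Y\times U_0$. When $U_0$ is finite, it has $K\ge2$ elements at mutual distance $1$. The following two assumptions are in force throughout the paper.

\medskip
ASSUMPTION I (viability): {\em $A(y)\ne\emptyset$ for all $y\in Y$.}

\medskip
ASSUMPTION II: {\em The maps $f(\cdot,u)$ are Lipschitz on $Y$ with a common constant $L\ge1$, and one of the following holds:

{\rm (a)} $A(y)=U_0$ for all $y\in Y$ (the unconstrained case);

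{\rm (b)} $U_0$ is finite, the maps $f(\cdot,u)$ are polynomials of degree at most $d$, where $d\ge1$, and the sets $\{y\in Y\,|\,u\in A(y)\}$ are semialgebraic.}

\medskip
No relation between $\a$ and $L$ is imposed. In case (b) the value function may be discontinuous.

Let us specify the meaning of ``almost every cost''. For a function on $Z$, put $\|\ph\|:=\max|\ph|+{\rm Lip}\,\ph$. Take any Lipschitz $g_0$ and any sequence $\{\ph_i\}$ whose linear span is dense in $C(Z)$ and for which $\sum_i\|\ph_i\|<\infty$. Let
\begin{equation}\label{rand}
g=g_0+\sum_{i=1}^\infty\xi_i\ph_i,\qquad R:=\|g_0\|+\sum_{i=1}^\infty\|\ph_i\|,
\end{equation}
where the $\xi_i$ are independent and uniformly distributed on $[-1,1]$. A statement holds {\em for almost every cost} if, for each such $g_0$ and $\{\ph_i\}$, it holds with probability one. This is a form of prevalence \cite{HSY}. The perturbation may be as small as one wishes. If $U_0$ is finite, it may be analytic in $y$: take monomials in $y$ multiplied by indicators of controls and by rapidly decreasing weights.

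For $\nu\in(0,1)$, let $N(\nu)$ be the least integer $N\ge1/\nu$ such that every $\ph$ with $\|\ph\|\le1$ is within uniform distance $\nu$ of a sum $\sum_{i\le N}c_i\ph_i$ with $\sum|c_i|\le N$. By the Arzel\`a--Ascoli theorem, $N(\nu)$ is finite. It is nonincreasing in $\nu$. We say that the perturbation has {\em finite order} if $N(\nu)\le\nu^{-a}$ for some $a$ and all small $\nu$. For finite $U_0$, such perturbations exist in $C^s$ for every integer $s\ge1$. Indeed, multiply the trigonometric monomials on a cube containing $Y$ in its interior by indicators of controls, list the products by increasing frequency, give the $i$th one the weight $i^{-s-2}$, and apply Jackson's theorem.

The paper is organized as follows. In Section \ref{S-LP} we prove that, for almost every cost, the optimal set of the IDLP problem has bounded dimension for all initial states at once, in a form that tolerates small errors in optimality (Theorem \ref{T-dim}). From Section \ref{S-alg} on, $U_0$ is finite. There we obtain the bound $\e^{-o(1)}$ for almost every cost when the system has no double loops (Theorem \ref{T-main}). In Section \ref{S-poly} we obtain a bound polynomial in $\ln(1/\e)$ for perturbations of finite order and unconstrained systems with nondegenerate periodic points (Theorem \ref{T-poly}). Section \ref{S-typ} shows that typical systems satisfy the first of these hypotheses on the dynamics, and that typical piecewise affine systems satisfy the second. Section \ref{S-ex} contains the counterexamples. All bounds concern a fixed problem as $\e\to0$. We make no claim about the growth of the constants with $m$ or $1/(1-\a)$, and none about the complexity of problems with infinitely many controls.

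We end this section with the facts about the IDLP problem that are needed below. The {\em discounted occupational measure} of an admissible process is
$$
\g_u:=(1-\a)\sum_{t=0}^\infty\a^t\d_{(y(t),u(t))},
$$
so that $J(y_0,u(\cdot))=\int g\,d\g_u$. Let $W(y_0)$ be the set of probability measures $\g$ on $G$ such that
$$
\int_G[\a\psi(f(y,u))-\psi(y)+(1-\a)\psi(y_0)]\,\g(dy,du)=0\qquad\forall\,\psi\in C(Y).
$$
The IDLP problem is to minimize $\int g\,d\g$ over $W(y_0)$.

\begin{Proposition}[\cite{GPS1}; see also \cite{GPS2}, Section 1]\label{P-GPS}
Under Assumption I, an optimal control exists for every $y_0\in Y$, and $W(y_0)$ is the weak$^*$ closed convex hull of the measures $\g_u$ of admissible processes starting at $y_0$. In particular, the optimal value of the IDLP problem is $g^*(y_0)$.
\end{Proposition}

A measure $\g\in W(y)$ is {\em $\d$-optimal} if $\int g\,d\g\le g^*(y)+\d$. For a signed measure, put $\|\mu\|_*:=\sup\{\int\ph\,d\mu\,|\,\|\ph\|\le1\}$. This norm metrizes weak$^*$ convergence of probability measures. The letters $c$ and $C$ denote positive constants that may change from line to line. Upper bounds on probabilities are understood as bounds on outer probabilities.

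\section{Near Optimal Solutions of the IDLP Problem}\label{S-LP}

We call measures $\g_0,\dots,\g_D$ {\em $\nu$-independent} if
$$
\Big\|\sum_{j=1}^D\l_j(\g_j-\g_0)\Big\|_*\ge\nu\sum_{j=1}^D|\l_j|\qquad\forall\,\l\in\reals^D.
$$
In case (a) of Assumption II, put
$$
h:=m\max\Big\{1,\frac{\ln L}{\ln(1/\a)}\Big\}.
$$
In case (b), let $h$ be this number increased by $m\ln(Kd)/\ln(1/\a)$.

\begin{Theorem}\label{T-dim}
Let Assumptions I and II hold, and let $D$ be the least integer greater than $h$. There is $b\ge1$ such that, with $\d(\nu):=N(\nu/16)^{-b}$, the following is true for almost every cost. For all sufficiently small $\nu$, none of the sets $W(y)$, $y\in Y$, contains $\nu$-independent $\d(\nu)$-optimal measures $\g_0,\dots,\g_D$. In particular, for every initial state, the optimal set of the IDLP problem has dimension at most $h$.
\end{Theorem}

The theorem is proved at the end of the section, after two lemmas. The first reduces the set of initial states to a finite set.

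\begin{Lemma}\label{L-net}
Let $h'>h$. For all small $\d$ there is a set $Y_\d\subset Y$ of at most $\d^{-h'}$ points with the following property. For every $y\in Y$ there is $y'\in Y_\d$ such that the Hausdorff distance between $W(y)$ and $W(y')$, in the norm $\|\cdot\|_*$, is at most $\d$.
\end{Lemma}

{\bf Proof.} Let $T\ge1$ and $\beta:=\min\{\a,1/L\}$. Split $Y$ into at most $C\beta^{-mT}$ sets of diameter at most $\beta^T$. In case (b), split them further, so that points of one set have the same admissible control sequences of length $T$. Admissibility of all these sequences is determined by the signs of at most $CK^T$ polynomials in the initial state, of degree at most $Cd^T$. It is known that $s$ real polynomials of degree at most $k$ in $m$ variables realize at most $C_m(sk)^m$ sign vectors in $\{-1,0,1\}^s$ (see \cite{PR}, \cite{Warren}). Thus, in both cases, we obtain at most $C\a^{-hT}$ sets.

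Let $y$ and $y'$ belong to one set. Given an admissible process from $y$, apply its first $T$ controls from $y'$ and continue admissibly, which Assumption I allows. For $t<T$, the two trajectories satisfy $\a^t|y(t)-y'(t)|\le(\a L)^t\beta^T\le\a^T$. Hence the occupational measures are at distance at most $(T+2)\a^T$. The roles of $y$ and $y'$ are symmetric. By Proposition \ref{P-GPS}, the same bound holds for the Hausdorff distance between $W(y)$ and $W(y')$. It remains to take the least $T$ with $(T+2)\a^T\le\d$ and one point from each set. \hf

The second lemma concerns one initial state. The number of competing trajectories does not appear in its bound.

\begin{Lemma}\label{L-iso}
Let $D\ge1$ be any integer, and let $y\in Y$, $\nu\in(0,1)$, $\d>0$. The probability that $W(y)$ contains $\nu$-independent $\d$-optimal measures $\g_0,\dots,\g_D$ is at most
$$
C\,N(\nu/4)^{7D^2}\d^D,
$$
where $C$ depends only on $D$ and $R$.
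\end{Lemma}

{\bf Proof.} Put $N:=N(\nu/4)\ge4/\nu$ and suppose that such measures exist. Let $Q$ be the $N\times D$ matrix with entries $\int\ph_i\,d(\g_j-\g_0)$. If $\sum|\l_j|=1$, then $\mu:=\sum\l_j(\g_j-\g_0)$ has total variation at most $2$. By the definition of $N$,
$$
\nu\le\|\mu\|_*\le\nu/2+N\max_{i\le N}|(Q\l)_i|.
$$
It follows that $|Q\l|_2\ge N^{-2}|\l|_2$ for all $\l$, where $|\cdot|_2$ is the Euclidean norm. Hence $\det Q^{\top}Q\ge N^{-4D}$. By the Cauchy--Binet formula, there is a set $I\subset\{1,\dots,N\}$ of $D$ rows whose minor has absolute value at least $N^{-3D}$.

The points $p_j:=(\int\ph_i\,d\g_j)_{i\in I}$ lie in $[-R,R]^I$. They span a simplex of volume at least $N^{-3D}/D!$ and of surface area bounded in terms of $D$ and $R$. This simplex contains a Euclidean ball of radius $2r$, where $r:=cN^{-3D}$. Therefore it contains a ball of radius $r$ whose center $p$ belongs to a fixed $r$-net of $[-R,R]^I$ with at most $Cr^{-D}$ points.

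Write $F(\xi)$ for $g^*(y)$ as a function of the coefficients in \eqref{rand}. Testing the cost with coefficients $\xi+s$ on $\g_0,\dots,\g_D$ gives $F(\xi+s)\le F(\xi)+\d+\min_j\langle p_j,s\rangle$ for $s\in\reals^I$. Consequently,
\begin{equation}\label{cone}
F(\xi+s)\le F(\xi)+\d+\langle p,s\rangle-r|s|_2\qquad\forall\,s\in\reals^I.
\end{equation}
Now fix $I$ and $p$. Since $F$ is continuous, \eqref{cone} defines a measurable set of $\xi$. Suppose that both $\xi$ and $\xi+s$, where $s\in\reals^I$, belong to this set. Adding the inequality at $\xi$ with increment $s$ to the inequality at $\xi+s$ with increment $-s$, we get $|s|_2\le\d/r$. So every section of the set in the coordinates $I$ has diameter at most $\d/r$. By Fubini's theorem, its probability is at most $(\d/r)^D$. Summation over $I$ and $p$ gives the bound $CN^Dr^{-2D}\d^D\le CN^{7D^2}\d^D$. \hf

{\bf Proof of Theorem \ref{T-dim}.} Choose $h'\in(h,D)$ and $b\ge1$ with $b(D-h')\ge7D^2+1$. Put
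$$
\nu_k:=2^{-k},\qquad N_k:=N(\nu_k/8)\ge2^{k+3},\qquad\d_k:=N_k^{-b}.
$$
Suppose that some $W(y)$ contains $D+1$ measures that are $\nu_k$-independent and $\d_k$-optimal. By Lemma \ref{L-net}, they are within $\d_k$ of measures in $W(y')$ for some $y'\in Y_{\d_k}$, and $|g^*(y)-g^*(y')|\le R\d_k$. The new measures are $(1+2R)\d_k$-optimal. They are $\nu_k/2$-independent, because $2\d_k\le\nu_k/2$. By Lemma \ref{L-iso}, for large $k$ the probability of this event is at most
$$
C\d_k^{-h'}N_k^{7D^2}\d_k^D\le C/N_k\le C2^{-k}.
$$
By the Borel--Cantelli lemma, almost surely it occurs for only finitely many $k$.

Given a small $\nu$, take $k$ with $\nu/2<\nu_k\le\nu$. Then $\d(\nu)\le\d_k$, and the first statement follows. The second follows because affinely independent measures are $\nu$-independent for all small $\nu$. \hf

{\bf Remark.} In case (a) with $\a L\le1$ we have $h=m$, and this value cannot be lowered. Take a constant $f$ and $m+1$ controls whose costs are affine in $y$, have affinely independent gradients, and are equal at an interior point of $Y$. For every nearby cost there is still a state at which all $m+1$ first controls are optimal.

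\section{Construction of Near Optimal Controls}\label{S-alg}

From now on $U_0$ is finite, and $D$ and $\d(\nu)$ are as in Theorem \ref{T-dim}. A finite sequence of controls is called a {\em word}. If a word $w$ of length $t$ is admissible from $y$, then $f_w(y)$ denotes the state that it reaches. For the initial state $y_0$, we denote by $J_t(w)$ the part of \eqref{cost} contributed by the times $0,\dots,t-1$.

\medskip
{\bf Algorithm.} Let $T$ be the least positive integer with $2R\a^T\le\e$.

1. Let $S_0$ consist of the empty word.

2. For $t=1,\dots,T$, generate all admissible extensions of the words of $S_{t-1}$ by one control. Let $m_t$ be the least value of $J_t$ on these extensions. Let $S_t$ consist of those for which $J_t(w)\le m_t+2R\a^t$.

3. Return the number $\underline g:=m_T-R\a^T$ and a word $w\in S_T$ with $J_T(w)=m_T$.

\medskip
Let $\Cc(\e)$ be the maximum over $y_0\in Y$ of the number of generated words. Each word requires one evaluation of $f$, $g$ and $A$ and a bounded number of arithmetic operations and comparisons. Thus $\Cc(\e)$ measures the total work in exact real arithmetic.

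Let $M(n,\d)$ be the maximum over $y\in Y$ of the number of words of length $n$ that begin a $\d$-optimal control from $y$. Put $P(t):=M(t,4R\a^t)$.

\begin{Proposition}\label{P-alg}
Every admissible continuation $u(\cdot)$ of the returned word satisfies
$$
\underline g\le g^*(y_0)\le J(y_0,u(\cdot))\le\underline g+\e.
$$
Moreover,
\begin{equation}\label{rec}
\Cc(\e)\le K\sum_{t<T}P(t),\qquad P(t)\le M(n,4R\a^t)\,P(t-n)\quad(1\le n\le t).
\end{equation}
\end{Proposition}

{\bf Proof.} By Assumption I, every admissible word $w$ of length $t$ has an admissible continuation. The cost of any such continuation is within $R\a^t$ of $J_t(w)$. Hence, if $w^*$ of length $t$ begins an optimal control, then
$$
J_t(w^*)-R\a^t\le g^*(y_0)\le J_t(w)+R\a^t
$$
for all admissible $w$. By induction, $w^*\in S_t$, and so $|m_t-g^*(y_0)|\le R\a^t$. For $t=T$ this gives the first statement. It also shows that every word of $S_t$ begins a $4R\a^t$-optimal control, so that $S_t$ has at most $P(t)$ elements. Finally, if a control is $\d$-optimal from $y$, then its tail from time $n$ is $\a^{-n}\d$-optimal from $y(n)$. This gives the second inequality in \eqref{rec}. \hf

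A {\em loop} at $y$ is a nonempty word $w$ that is admissible from $y$ and satisfies $f_w(y)=y$. A {\em double loop} is a pair of loops at the same state whose first controls are different.

\medskip
ASSUMPTION III: {\em The system has no double loops.}

\medskip
The main result of the paper is the following theorem.

\begin{Theorem}\label{T-main}
Let $U_0$ be finite, and let Assumptions I, II and III hold. Then, for almost every cost,
$$
\lim_{t\to\infty}P(t)^{1/t}=1\qquad\hbox{and}\qquad\lim_{\e\to0}\frac{\ln\Cc(\e)}{\ln(1/\e)}=0.
$$
That is, for every $\eta>0$, the algorithm finds an $\e$-optimal control and a matching lower bound in $O(\e^{-\eta})$ operations, uniformly in the initial state.
\end{Theorem}

The proof is given after two lemmas, which convert branching of near optimal controls into independence of occupational measures.

Let $0<\rho\le1$. We call a pair $(\bar y,\bar u)\in Z$ {\em $(\rho,p)$-recurrent} if there is an admissible process, from some initial state, such that
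$$
u(0)=\bar u,\qquad|y(0)-\bar y|\le\rho,\qquad|y(t)-\bar y|\le\rho\quad\hbox{for some }1\le t\le p.
$$
The {\em bump} of radius $\rho$ at $(\bar y,\bar u)$ is the function equal to $\max\{0,1-|y-\bar y|/\rho\}$ for $u=\bar u$ and to zero for $u\ne\bar u$. Its norm $\|\cdot\|$ is at most $2/\rho$.

\begin{Lemma}\label{L-ind}
There are $c_0\in(0,1)$ and $n_0$, depending only on $\a$ and $D$, with the following property. Let $n\ge n_0$, and let $u^0,\dots,u^D$ be admissible controls from the same state. Suppose that $u^j$ first differs from $u^0$ at time $t_j$, where $t_1<\dots<t_D<n$. Suppose also that none of the pairs $z_j:=(y^0(t_j),u^0(t_j))$ is $(\rho,2n)$-recurrent. Then the occupational measures $\g_0,\dots,\g_D$ of these controls are $c_0\rho\a^n$-independent.
\end{Lemma}

{\bf Proof.} Let $b_i$ be the bump of radius $\rho$ at $z_i$. Since $z_i$ is not recurrent, along any admissible process $b_i$ is positive at no more than one of the times $0,\dots,2n$. The later times contribute a number in $[0,\a^{2n}]$ to its integral. Consider the $D\times D$ matrix
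$$
B_{ij}:=\a^{-t_j}\int b_i\,d(\g_0-\g_j).
$$
The processes with indices $0$ and $j$ agree before time $t_j$, and $0\le b_i\le1$. Hence $|B_{ij}|\le1$.

If $j>i$, both processes are at $z_i$ at time $t_i$. Their contributions from the times $0,\dots,2n$ are then equal, and so $|B_{ij}|\le\a^{2n-t_j}\le\a^n$.

Along the process with index $i$, the function $b_i$ vanishes before time $t_i$, where this process agrees with the process with index $0$. It also vanishes at time $t_i$, where the control is different. Therefore
$$
\int b_i\,d\g_i\le(1-\a)\a^{t_i+1}+\a^{2n},\qquad\int b_i\,d\g_0\ge(1-\a)\a^{t_i},
$$
and $B_{ii}\ge(1-\a)^2-\a^n$.

Thus $B$ is entrywise within $\a^n$ of a lower triangular matrix with entries in $[-1,1]$ and diagonal entries at least $(1-\a)^2$. Such matrices form a compact set of invertible matrices. So there are $c_0$ and $n_0$ such that $\max_i|(Bx)_i|\ge2c_0\sum|x_j|$ for all $x$ whenever $n\ge n_0$. Taking $x_j=\a^{t_j}\l_j$ and $\mu=\sum\l_j(\g_j-\g_0)$, we obtain
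$$
\frac2\rho\,\|\mu\|_*\ge\max_i\Big|\int b_i\,d\mu\Big|\ge2c_0\a^n\sum_j|\l_j|,
$$
as required. \hf

Fix an initial state and numbers $\d$, $\rho$, $n$. A word is a {\em fork} if at least two of its extensions by one control begin $\d$-optimal controls. A $\d$-optimal control makes an {\em exit} at time $t$ if its first $t$ values form a fork and $(y(t),u(t))$ is not $(\rho,2n)$-recurrent.

\begin{Lemma}\label{L-exit}
For almost every cost the following holds for all large $n$, all $\rho\in(0,1]$ and all $\d\le\d(c_0\rho\a^n)$. From any initial state, every $\d$-optimal control makes at most $D-1$ exits before time $n$.
\end{Lemma}

{\bf Proof.} Suppose that $u^0$ makes exits at times $t_1<\dots<t_D<n$. By the definition of a fork, for each $j$ there is a $\d$-optimal control $u^j$ that first differs from $u^0$ at time $t_j$. By Lemma \ref{L-ind}, the occupational measures of $u^0,\dots,u^D$ are $c_0\rho\a^n$-independent. For large $n$ this contradicts Theorem \ref{T-dim}. \hf

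{\bf Proof of Theorem \ref{T-main}.} Fix a cost for which Lemma \ref{L-exit} holds, and fix a large $n$.

We claim that there is $\rho\in(0,1]$ such that, for each $y\in Y$, at most one pair $(y,u)$ is $(\rho,2n)$-recurrent. Otherwise, take counterexamples $y_k$ with $\rho_k\to0$. There are finitely many words of length at most $2n$. Passing to a subsequence, we may assume that $y_k\to y$ and that the two returns are always effected by the same two words, with different first controls. Since $G$ is closed and $f$ is continuous, these words are loops at $y$. This contradicts Assumption III.

Put $\d:=\d(c_0\rho\a^n)$ and fix an initial state. To each $\d$-optimal control, assign the list of pairs $(t,u(t))$ of its exits before time $n$. Suppose that two such controls first differ at a time $t<n$. Their common beginning is a fork, and by the claim at least one of them makes an exit at time $t$. Hence their lists are different. By Lemma \ref{L-exit}, each list has at most $D-1$ entries, so
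\begin{equation}\label{window}
M(n,\d)\le(Kn+1)^{D-1}.
\end{equation}
By \eqref{rec}, $P(t)\le(Kn+1)^{D-1}P(t-n)$ for all $t\ge n$ with $4R\a^t\le\d$. Consequently,
$$
\limsup_{t\to\infty}\frac{\ln P(t)}t\le\frac{(D-1)\ln(Kn+1)}n.
$$
Letting $n\to\infty$ proves the first statement. The second follows from \eqref{rec}, since $T=O(\ln(1/\e))$. \hf

{\bf Remark.} The bound is uniform in the initial state, so it also applies to feedback control. At each state, run the algorithm with accuracy $(1-\a)\e$ and apply the first control $u$ of the returned word. Then $(1-\a)g(y,u)+\a g^*(f(y,u))-g^*(y)\le(1-\a)\e$. Summation with the weights $\a^t$ shows that the closed loop is $\e$-optimal from every state.

\medskip
{\bf Remark.} In case (a), the algorithm also gives an explicit approximate maximizer of the dual max-min problem studied in \cite{GPS2}. Take $\theta\in(0,1]$ with $\a L^\theta<1$. For a generated or empty word $w$ of length $t$, put $v_w:=\a^{-t}(\underline g-J_t(w))/(1-\a)$, and let
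$$
\psi(y):=\max\Big\{-\frac R{1-\a},\ \max_w\Big(v_w-\frac{2R}{1-\a L^\theta}\,|y-f_w(y_0)|^\theta\Big)\Big\}.
$$
If $w$ was extended, then $v_w=g(f_w(y_0),u)+\a v_{wu}$ for all $u$. If it was not, then $v_w\le-R/(1-\a)$. Since $|g(y,u)-g(y',u)|\le2R|y-y'|^\theta$, it follows that $\psi(y)\le g(y,u)+\a\psi(f(y,u))$ on $G$. Also, $(1-\a)\psi(y_0)\ge\underline g$. Hence
$$
\min_{(y,u)\in G}\{g(y,u)+\a\psi(f(y,u))-\psi(y)+(1-\a)\psi(y_0)\}\ge g^*(y_0)-\e.
$$
Under the hypotheses of Theorem \ref{T-main}, for almost every cost, $\psi$ is a maximum of $\e^{-o(1)}$ elementary functions.

\section{Work Polynomial in the Number of Digits}\label{S-poly}

The bound \eqref{window} grows with $n$ because a near optimal control may go around a loop many times and leave it at any passage. In this section we exclude this behavior under a nondegeneracy condition on periodic points. Assumption III is not used.

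\medskip
ASSUMPTION IV: {\em Case {\rm (a)} of Assumption II holds, and there is $C_0$ with the following property. For every word $w$ of length $p\ge1$ and every $\rho>0$, the set $\{y\in Y\,|\,|f_w(y)-y|\le\rho\}$ can be covered by at most $e^{C_0p}$ sets of diameter at most $e^{C_0p}\rho$.}

\begin{Theorem}\label{T-poly}
Let $U_0$ be finite, let Assumption IV hold, and let the perturbation in \eqref{rand} have finite order. Then there is a nonrandom number $q$ such that, with probability one,
$$
\Cc(\e)=O\big((\ln(1/\e))^q\big)\qquad\hbox{as }\e\to0.
$$
\end{Theorem}

Fix $\theta\in(0,1]$ with $\a L^\theta<1$. Summing the inequalities $|g(y(t),u(t))-g(y'(t),u(t))|\le2R(L^t|y-y'|)^\theta$, we find a nonrandom $H$ such that
\begin{equation}\label{hold}
|J(y,u(\cdot))-J(y',u(\cdot))|\le H|y-y'|^\theta,\qquad|g^*(y)-g^*(y')|\le H|y-y'|^\theta.
\end{equation}
We call a state a {\em $\d$-tie} if two $\d$-optimal controls from it have different first values.

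\begin{Lemma}\label{L-tie}
In case {\rm (a)}, for a perturbation of finite order, there are $C,\sigma>0$ such that any given $y\in Y$ is a $\d$-tie with probability at most $C\d^\sigma$.
\end{Lemma}

{\bf Proof.} We may assume that $\d$ is small. Let $N(\nu)\le\nu^{-a}$ for small $\nu$. Choose $p$ with $\a^p\le(1-\a)/2$, and put $E:=(7a+1)/\theta$. Define radii $r_0>\dots>r_{p+1}$ by $r_{i+1}=r_i^E$ and $r_{p+1}=\d$.

Let $u$ and $u'$ be $\d$-optimal from $y$, with $u(0)\ne u'(0)$, and let $y(\cdot)$ be the trajectory of $u$. One of the $p+1$ intervals $(r_{i+1},r_i]$ contains none of the $p$ numbers $|y(t)-y|$, $1\le t\le p$. Fix such an $i$, and let $\chi$ be the bump of radius $r_i/2$ at $(y,u'(0))$. We construct a $Cr_{i+1}^\theta$-optimal control $\tilde u$ from $y$ along which $\chi$ vanishes at all times $t<p$.

If all the $p$ numbers exceed $r_i$, take $\tilde u=u$. Otherwise, let $k\ge1$ be the first time with $|y(k)-y|\le r_i$. Then $|y(k)-y|\le r_{i+1}$. Let $w$ consist of the first $k$ values of $u$, and let $\tilde u$ consist of $p$ copies of $w$ followed by $u$. For any control $\bar u$, the $\d$-optimality of $u$ and \eqref{hold} give
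\begin{align*}
J(y,w\bar u)-g^*(y)&\le\d+\a^k[J(y(k),\bar u)-g^*(y(k))]\\
&\le\d+2Hr_{i+1}^\theta+J(y,\bar u)-g^*(y).
\end{align*}
Applying this $p$ times, we see that $\tilde u$ is $Cr_{i+1}^\theta$-optimal. For $t<p$, its state is within $Cr_{i+1}\le r_i/2$ of $y(t\bmod k)$. If $k$ does not divide $t$, this state is farther than $r_i/2$ from $y$. If $k$ divides $t$, the control is $u(0)$. In both cases $\chi$ vanishes.

It follows that $\int\chi\,d\g_{\tilde u}\le\a^p\le(1-\a)/2$, whereas $\int\chi\,d\g_{u'}\ge1-\a$. So $W(y)$ contains two measures that are $cr_i$-independent and $Cr_{i+1}^\theta$-optimal. By Lemma \ref{L-iso} with $D=1$, the probability of this is at most $Cr_i^{-7a}r_{i+1}^\theta=Cr_i$. Summation over $i$ gives the bound $Cr_0=C\d^\sigma$, where $\sigma=E^{-p-1}$. \hf

{\bf Proof of Theorem \ref{T-poly}.} Put $\rho_n:=e^{-\Lambda n}$, with $\Lambda$ to be chosen. If $(y,u)$ is $(\rho_n,2n)$-recurrent, then $y$ is within $\rho_n$ of a point $y'$ such that $|f_w(y')-y'|\le2\rho_n$ for a nonempty word $w$ of length at most $2n$. By Assumption IV, all such $y$ lie within $e^{C_1n}\rho_n$ of a nonrandom set $X_n\subset Y$ of at most $e^{C_1n}$ points. Here $C_1$ does not depend on $\Lambda$.

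If such a $y$ is a $\rho_n$-tie, then by \eqref{hold} some point of $X_n$ is a $C(e^{C_1n}\rho_n)^\theta$-tie. By Lemma \ref{L-tie}, the probability of this is at most
$$
Ce^{C_1n}e^{\sigma\theta(C_1-\Lambda)n}.
$$
Choose $\Lambda$ so large that these numbers are summable. Then, almost surely, for all large $n$ no pair $(y,u)$ in which $y$ is a $\rho_n$-tie is $(\rho_n,2n)$-recurrent.

Let $\d_n:=\min\{\rho_n\a^n,\d(c_0\rho_n\a^n)\}$. Since the perturbation has finite order, $\d_n\ge e^{-C_2n}$ for large $n$, with a nonrandom $C_2$. Consider $\d_n$-optimal controls. A fork of length less than $n$ ends at a $\rho_n$-tie, so every passage through such a fork is an exit. By Lemma \ref{L-exit}, each of these controls passes through at most $D-1$ forks before time $n$. Hence, almost surely,
$$
M(n,e^{-C_2n})\le K^{D-1}\qquad\hbox{for all large }n.
$$
Take $0<c_1<\min\{1,\ln(1/\a)/C_2\}$ and $n=\lfloor c_1t\rfloor$ in \eqref{rec}. Then $P(t)\le K^{D-1}P(t-\lfloor c_1t\rfloor)$ for all large $t$. Each application of this inequality multiplies $t$ by at most $1-c_1/2$. Therefore $P(t)=O(t^{q-1})$ with a nonrandom $q\ge1$, and the theorem follows from \eqref{rec}. \hf

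\section{Validity of the Assumptions for Typical Systems}\label{S-typ}

\begin{Proposition}\label{P-loops}
Let $U_0$ be finite.

{\rm (i)} Let $f_0:Z\to\reals^m$ be Lipschitz, and let $f=f_0+\sum_i\zeta_i\ph_i$, where $\{\ph_i\}$ is as in \eqref{rand} and the vectors $\zeta_i$ are independent and uniformly distributed on $[-1,1]^m$. Then, with probability one, the system has no double loops.

{\rm (ii)} Let $d\ge1$. For Lebesgue almost every $K$-tuple of polynomial maps $f(\cdot,u):\reals^m\to\reals^m$ of degree at most $d$, the system has no double loops, whatever the constraints are.
\end{Proposition}

{\bf Proof.} (i) Let $y_1,\dots,y_k$ be the distinct states visited by a double loop. Each of them is left by at least one control, and one of them by at least two. So there are $k+1$ distinct pairs $z_l=(y_{i(l)},u_l)$ such that
\begin{equation}\label{over}
f(z_l)=y_{j(l)},\qquad l=1,\dots,k+1.
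\end{equation}
Since the span of $\{\ph_i\}$ is dense, there is a set $I$ of $k+1$ indices with $|\det(\ph_i(z_l))_{i\in I,\,l\le k+1}|\ge1/s$ for some positive integer $s$.

There are countably many choices of $k$, $i(\cdot)$, $j(\cdot)$, $\{u_l\}$, $I$ and $s$. Fix one of them, and fix the $\zeta_i$ with $i\notin I$. On the compact subset of $Y^k$ where the determinant condition holds, equations \eqref{over} determine $(\zeta_i)_{i\in I}\in\reals^{m(k+1)}$ as a Lipschitz function of $(y_1,\dots,y_k)\in\reals^{mk}$. The image of this function has measure zero. Fubini's theorem completes the proof.

(ii) Fix two words $v$ and $w$ with different first controls. Consider the set of complex coefficient vectors for which $f_v(y)=y=f_w(y)$ has a solution $y\in\mathbb C^m$. By Chevalley's theorem it is constructible. Hence it is either dense in the Euclidean topology or contained in the zero set of a nonzero polynomial. In the second case its real points have measure zero. As there are countably many pairs of words, it suffices to find a nonempty open set of complex coefficients for which there is no solution.

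Number the controls $u=1,\dots,K$ and take
$$
f_i(y,u)=(4K+2)y_i^d+4u+p_{i,u}(y),\qquad i=1,\dots,m,
$$
where $p_{i,u}$ is any polynomial of degree at most $d$ whose coefficients have moduli with sum less than $1/2$. If $|y|\ge1$, then $|f(y,u)|>|y|$. So every loop stays in the set $\{|y|<1\}$. On this set, $|f(y,u)-f(y,u')|\ge3$ for $u\ne u'$, and at most one of these two points belongs to the set. Thus there is no solution. \hf

Consequently, Theorem \ref{T-main} applies to almost every small perturbation of any Lipschitz system with $U(y)\equiv U_0$ that maps $Z$ into the interior of $Y$. If $Y$ and the sets $\{y\in Y\,|\,u\in U(y)\}$ are semialgebraic, it also applies to almost every polynomial system of a given degree that satisfies Assumption I.

\begin{Proposition}\label{P-per}
Let $U_0$ be finite, and let case {\rm (a)} of Assumption II hold. Assumption IV is satisfied in each of the following situations.

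{\rm (i)} All maps $f(\cdot,u)$ are contractions.

{\rm (ii)} $Y$ is a finite union of sets on each of which every $f(\cdot,u)$ multiplies distances by at least $\l>1$.

{\rm (iii)} $Y$ is convex and contains the origin, and $f=\tau f_0$. Here the maps $f_0(\cdot,u):Y\to Y$ are Lipschitz and piecewise affine with finitely many pieces, and the gain $\tau\in(0,1)$ lies outside a set of measure zero that depends on $f_0$.
\end{Proposition}

{\bf Proof.} Let $w$ have length $p$. Split $Y$ according to the sequence of pieces visited under $w$ (in (i) there is one piece). This gives at most $e^{Cp}$ sets. It suffices to show that on each of them
\begin{equation}\label{nondeg}
|y-y'|\le e^{Cp}\,|(f_w(y)-y)-(f_w(y')-y')|.
\end{equation}
In (i) and (ii) this follows from the triangle inequality.

In (iii), $f_w$ is affine on each set, with linear part $\tau^pB$. Here $B$ is a product of $p$ matrices from a list of $k$ matrices that does not depend on $\tau$. These products have at most $mk^p$ eigenvalues in total. Let $\l$ be one of them and let $\eta<1/2$. If $\tau_1<\tau_2$ both satisfy $|1-\tau^p\l|<\eta$, then $\tau_1/\tau_2\ge(\tau_1/\tau_2)^p>1-2\eta$. So the set of such $\tau\in(0,1)$ has measure at most $2\eta$.

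Take $\eta=\eta_0(2k)^{-p}$ with $\eta_0<1$. The union of these sets over all $p$ and $\l$ has measure at most $2m\eta_0$. Hence, for almost every $\tau$, there is $\eta_0>0$ such that
$$
|\det({\rm Id}-\tau^pB)|\ge\big(\eta_0(2k)^{-p}\big)^m
$$
for all $p$ and $B$. The entries of $B$ are at most $e^{Cp}$ in absolute value, so Cramer's rule gives \eqref{nondeg}. \hf

\section{Examples}\label{S-ex}

The two examples below show that the exceptional costs and the exceptional systems are not artifacts of our algorithm. The lower bounds hold for every deterministic algorithm that evaluates the data at points of its choice and returns $g^*(y_0)$ to within $\e$ for all problems with given Lipschitz bounds.

\medskip
{\bf Example 1 (an exceptional cost).} Let $Y=[-1,1]$, $U(y)=U_0=\{-1,1\}$ and $f(y,u)=(y-u)/2$. This is one coordinate of the system in the numerical example of \cite{GPS2}, restricted to extreme controls. Assumption IV holds by Proposition \ref{P-per}. Assumption III holds too: a loop at $y$ gives a purely periodic expansion $y=\sum_{i\ge1}\pm2^{-i}$, and a number has at most one such expansion.

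Let $g\equiv0$ and $y_0=0$. The $2^t$ states reachable at time $t$ are spaced $2^{1-t}$ apart. If an algorithm makes fewer than $2^t$ evaluations, then one of these states, $\bar y$, is at distance at least $2^{-t}$ from all evaluated states. The algorithm cannot distinguish $g$ from the $1$-Lipschitz cost $-\max\{0,2^{-t}-|y-\bar y|\}$, whose optimal value is at most $-(1-\a)(\a/2)^t$. Hence it needs at least $c\e^{-\ln2/\ln(2/\a)}$ evaluations. \hf

{\bf Example 2 (an exceptional system).} Let $Y=[-1,1]\times[0,1]^3$, $U(y)=U_0=\{-1,1\}$, $\l>1/\a$, and
$$
f(y,u)=\Big(y_1,\ y_2,\ \frac{y_3}2+\frac{(1+u)y_2}4,\ \min\{1,\l y_4\}\Big),\qquad g_0(y,u)=uy_1-y_4.
$$
This piecewise affine system has a double loop at every state $(y_1,0,0,0)$. We show that there is $\kappa>0$ with the following property. For {\em every} cost with $\|g-g_0\|\le1/2$ and every small $\e$, there is an initial state at which any algorithm that is correct for all $(\l+1)$-Lipschitz systems needs at least $\e^{-\kappa}$ evaluations of $f$.

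By the intermediate value theorem, there is a state $y^*=(x,0,0,0)$ with $g(y^*,1)=g(y^*,-1)=:v$. Take $y_0=(x,\e,0,0)$. At the states $(x,\e,y_3,y_4)$ with $y_3\le\e$ we have
\begin{equation}\label{ex}
|g(y,u)-v+y_4|\le(\e+y_4)/2.
\end{equation}
All processes from $y_0$ have $y_3\le\e$ and $y_4=0$, so $g^*(y_0)\ge v-\e/2$.

Let $t\ge1$ and $r:=\e2^{-t}$. The states reachable at time $t$ are $(x,\e,jr,0)$, $0\le j<2^t$. Those reachable earlier correspond to even $j$. If the algorithm makes fewer than $2^{t-1}$ evaluations, then some such state $\bar y$ with odd $j$ is at distance at least $r$ from all evaluated states. Replace the last component of $f$ by
$$
\min\big\{1,\ \l y_4+\max\{0,r-|y-\bar y|\}\big\}.
$$
The new system is $(\l+1)$-Lipschitz and gives the same answers. It has a process that reaches $\bar y$ at time $t$, has $y_4=r$ at time $t+1$, and has $y_4=1$ from time $t+1+\lceil\ln(1/r)/\ln\l\rceil$ on. Put $\vartheta:=\ln(1/\a)/\ln\l<1$. By \eqref{ex}, the new optimal value is at most $v+\e/2-\a^{t+2}r^\vartheta/2$. The two optimal values differ by more than $2\e$ if
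$$
(\a2^{-\vartheta})^t>6\a^{-2}\e^{1-\vartheta}.
$$
For small $\e$ this holds with $t=\lfloor c\ln(1/\e)\rfloor$ for a suitable $c>0$. A correct algorithm must then make at least $2^{t-1}$ evaluations, which proves the claim. \hf

\end{document}
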